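\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\pcts}{\ensuremath{\mathsf{PCTS}}}
\newcommand{\ducb}{\ensuremath{\mathsf{DUCB1}}}
\newcommand{\ducbs}{\ensuremath{\mathsf{DUCB1}\sigma}}
\newcommand{\ducbv}{\ensuremath{\mathsf{DUCBV}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Last Visit Suffices: A Short Regret Analysis\\ of Procrastinated Tree Search}
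\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In black-box optimization with delayed feedback, an optimizer must choose new queries while earlier evaluations are still pending. Wang, Basu, and Trummer proposed Procrastinated Tree Search (\pcts{}) for this problem. Their main theorem bounds its expected simple regret after $T$ queries by $O(((\ln T+\tau)/T)^{1/(d'+2)})$, where $\tau$ is the mean delay and $d'$ is any number above the near-optimality dimension. We give a self-contained proof of this theorem in about one page. The index of a node at its last visit already bounds the realized regret of its whole subtree, and it remains to add these bounds along one cut of the tree. The proof needs no bound on visit counts, no concentration at suboptimal nodes, and no control of the largest backlog. It allows dependent delays and uses smoothness only along an optimal branch, so it also answers a question of Shang, Kaufmann, and Valko about hierarchical optimistic optimization (HOO). We then extend the argument to the variance-aware and multi-fidelity versions of \pcts{}.
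\end{abstract}

\section{Introduction}
Black-box optimization models tasks, such as tuning a classifier or a database, in which the objective $f:\X\to\mathbb{R}$ can be evaluated but not inspected. From $T$ noisy evaluations, the optimizer has to return a point nearly as good as
\begin{equation}
x^*\in\argmax_{x\in\X}f(x).
\end{equation}
HOO~\citep{bubeck} does so by growing a tree of subdomains under the guidance of upper confidence bounds. \pcts{}~\citep{wang} extends HOO to oracles that answer late. This paper gives a simpler proof of its main guarantee, Theorem~2 of \citet{wang}.

\textbf{Approaches to Analyzing Tree Search.} The standard analysis of HOO counts visits~\citep{bubeck,munos}. It splits the event that a suboptimal node is visited into an underestimate on the optimal branch and an overestimate at that node, and proves a deviation bound for each. This yields a logarithmic bound on the number of visits. Weak Lipschitzness then converts visits into regret, separately for three classes of nodes. \citet{wang} follow this route, and it is the simplest one we know for HOO or \pcts{} (Table~\ref{tab:related}).

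The conversion from visits to regret needs smoothness away from $x^*$. \citet{grill} proposed to assume smoothness only in the cells containing $x^*$, and asserted the same rate for a modified HOO. \citet{shang} pointed out that such a guarantee was unknown for HOO, and proved it for another algorithm. \citet{sen} strengthened the assumption and suggested that this might be necessary.

\begin{table}[ht]
\centering
\caption{Ingredients of the regret analyses of HOO and \pcts{}.}\label{tab:related}
\resizebox{\textwidth}{!}{%
\begin{tabular}{l|l|l|l|l}
\toprule
Analysis & Bounded for each node & Concentration needed at & Delay handled by & Smoothness\\
\midrule
\citet{bubeck} & Number of visits & Optimal and suboptimal nodes & (no delay) & Weak Lipschitz\\
\citet{wang} & Number of visits & Optimal and suboptimal nodes & Largest backlog & Weak Lipschitz\\
This paper & Regret itself & Optimal nodes & Markov's inequality & One branch\\
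\bottomrule
\end{tabular}}
\end{table}

\textbf{Delayed Oracles.} Following \citet{joulani}, \citet{wang} add to each visit count the largest number of feedbacks ever pending at the node. Controlling this maximum takes a further argument.\footnote{\citet{wang} bound its expectation by the mean delay $\tau$. This is not valid for every node: at the root, it diverges with $T$ under geometric delays. For i.i.d.\ delays, Lemma~2 of \citet{joulani} gives $O(\tau+\ln T)$, which repairs the step.} More recently, \citet{liukang} and \citet{liuchen} studied Lipschitz bandits with stochastic and arbitrary delays. Their elimination algorithm has a better dependence on the delay, but their results do not concern \pcts{}.

\textbf{Our Contributions.}

1. \textit{A short proof:} We derive the main theorem of \citet{wang}, for the same algorithm and with the same rate, from one pathwise inequality that holds at every node (Sec.~\ref{sec:delay}). The entire proof is in Appendix~\ref{app:main}. Its only probabilistic tools are Hoeffding's lemma and Markov's inequality.

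2. \textit{Weaker hypotheses:} The same proof allows delays to depend on the past and on the query. It also gives the rate of HOO under the local assumption of \citet{grill}.

3. \textit{Extensions:} With one more lemma, the argument covers known variance, unknown variance, and multi-fidelity feedback (Sec.~\ref{sec:dnf}). The main proof does not depend on this part.

Several ingredients are borrowed. The optimism argument, the subtree of near-optimal nodes with its boundary, and the packing count are due to \citet{bubeck}. Inspecting an index at the last pull is a standard device, used for instance in the analysis of the zooming algorithm of \citet{kleinberg}. Discarding rounds with long delays is the skipping idea of \citet{thune}, which we use only in the analysis. What we believe is new is to apply the last-pull inequality to the \emph{realized} regret of a \emph{whole subtree}.

\section{Background and Problem Formulation}\label{sec:back}
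Let $f:\X\to[0,1]$ attain its maximum $f^*$ at $x^*$. In round $t$, a query $x_t$ produces a feedback $y_t\in[0,1]$ with mean $f(x_t)$. This is the bounded feedback model of HOO and UCB1. Remark~\ref{rem:unbounded} treats unbounded noise. The structural hypotheses are those of \citet[Theorem~6]{bubeck}, which \citet{wang} adopt.\footnote{We state them in their original form, which is the form used in the proof of \citet{wang}. The restatement in that paper attaches $c$ to the radius in Definition~\ref{def:dim} and measures the diameter of a cell from its center.}

\textbf{Structure of the Objective Function.} Let $\ell\ge0$ be a dissimilarity on $\X$, and write $\X_\varepsilon\triangleq\{x: f(x)\ge f^*-\varepsilon\}$.

\begin{definition}[$c$-near-optimality dimension]\label{def:dim}
It is the infimum of all $d\ge0$ such that $\X_{c\varepsilon}$ contains at most $O(\varepsilon^{-d})$ disjoint $\ell$-balls of radius $\varepsilon$, as $\varepsilon\to0$.
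\end{definition}

\begin{assumption}[Weak Lipschitzness]\label{ass:lip}
$f^*-f(x')\le f^*-f(x)+\max\{f^*-f(x),\ell(x,x')\}$ for all $x,x'\in\X$.
\end{assumption}

\textbf{Structure of the Partition.} Each node $v$ of an infinite binary tree carries a cell $X_v\subseteq\X$. The root carries $\X$, and every cell is the union of the cells of its two children. A \emph{branch} is an infinite path from the root. The \emph{width} and the \emph{gap} of a node $v$ at depth $h$ are
\[
w_v\triangleq\nu_1\rho^h,\qquad \Delta_v\triangleq f^*-\sup_{x\in X_v}f(x),
\]
where $\nu_1>0$ and $\rho\in(0,1)$ are given to the algorithm.

\begin{assumption}[Shrinking, well-shaped cells]\label{ass:part}
We have $\ell(x,x')\le w_v$ for all $x,x'\in X_v$. For some $\nu_2>0$ and every $h$, each cell at depth $h$ contains an $\ell$-ball of radius $\nu_2\rho^h$, and these $2^h$ balls are disjoint.
\end{assumption}

\textbf{Performance Metric.} The regret is $\reg_T\triangleq\sum_{t=1}^T(f^*-f(x_t))$. The algorithm recommends one of $x_1,\dots,x_T$ uniformly at random, so its expected simple regret is $\epsilon_T=\E[\reg_T]/T$.

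\section{Regret of Procrastinated Tree Search}
We first recall the algorithm. We then state its guarantee under delayed feedback, followed by the extensions to other noise and fidelity models.

\subsection{Algorithmic Framework}
In round $t$, \pcts{} follows a path $P_t$ from the root to a leaf of its current tree $\tree_t$ (Algorithm~\ref{alg:pcts}). The feedback of this round arrives after a delay $\tau_t\ge0$. Thus, the rounds whose feedback is available to node $v$ at the start of round $t$ are
\[
\obs_v(t)\triangleq\{s: v\in P_s,\ s+\tau_s<t\}.
\]
Let $S_v(t)$ be their number and $\hat\mu_v(t)$ the mean of their feedbacks. The delayed-UCB1 (\ducb{}) index is
\begin{equation}\label{eq:index}
U_v(t)\triangleq\hat\mu_v(t)+\sqrt{\frac{2\ln t}{S_v(t)}}+w_v,
\end{equation}
with $U_v(t)=+\infty$ if $S_v(t)=0$. The leaves of $\tree_t$ have never been visited and get $B_v(t)\triangleq+\infty$. An internal node with children $v',v''$ gets
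\begin{equation}\label{eq:B}
B_v(t)\triangleq\min\bigl\{U_v(t),\ \max\{B_{v'}(t),B_{v''}(t)\}\bigr\}.
\end{equation}

\begin{algorithm}[ht]
\caption{\pcts{}~\citep{wang}}\label{alg:pcts}
\begin{algorithmic}[1]
\STATE Let $\tree_1$ consist of the root
\FOR{$t=1,\dots,T$}
\STATE From the root, move to a child of largest $B$-value until a leaf $v_t$ is reached; call this path $P_t$
\STATE Query a point $x_t\in X_{v_t}$ (the sampling rule and the tie-breaking rule play no role)
\STATE Add both children of $v_t$ to obtain $\tree_{t+1}$, and collect the feedbacks that have arrived
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Delayed Feedback}\label{sec:delay}
\textbf{Delay Model.} Let $\F_t$ be generated by $P_t$, $x_t$, $\tau_t$, and all variables of earlier rounds, including feedbacks not yet delivered.

\begin{assumption}[Bounded mean delay]\label{ass:delay}
$\E[y_t\mid\F_t]=f(x_t)$ for all $t$, and $\frac1T\sum_{t=1}^T\E[\tau_t]\le\tau$.
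\end{assumption}

This includes the model of \citet{wang}, in which the delays form an independent i.i.d.\ sequence with mean at most $\tau$. Hence the next statement contains their Theorem~2, as well as their Corollary~1 on constant delays.

\begin{theorem}[Regret of \pcts{} with \ducb{}]\label{thm:main}
Suppose Assumptions~\ref{ass:lip}--\ref{ass:delay} hold, and let $d$ be the $4\nu_1/\nu_2$-near-optimality dimension of $f$. For every $d'>d$ and $T\ge2$,
\begin{equation}\label{eq:rate}
\epsilon_T=\frac{\E[\reg_T]}{T}=O\left(\left(\frac{\ln T}{T}\right)^{\frac1{d'+2}}\left(1+\frac{\tau}{\ln T}\right)^{\frac1{d'+2}}\right),
\end{equation}
where the constant depends neither on $T$ nor on the delays.
\end{theorem}

We obtain it from an explicit bound that does not involve $\ell$. Say that $f$ is \emph{locally smooth}~\citep{grill} if there is a branch, called the optimal branch, such that
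\begin{equation}\label{eq:local}
f(x)\ge f^*-w_v\quad\text{for every node $v$ of the branch and every $x\in X_v$.}
\end{equation}
For an accuracy $\delta>0$, let $\I_\delta\triangleq\{v: w_v>\delta,\ \Delta_v\le2w_v\}$ be the finite set of wide, near-optimal nodes.

\begin{theorem}[Explicit bound under local smoothness]\label{thm:explicit}
Under \eqref{eq:local} and Assumption~\ref{ass:delay}, \pcts{} with \ducb{} satisfies, for every $\delta>0$,
\[
\E[\reg_T]\le5\delta T+2\,(|\I_\delta|+1)\left(\frac{\ln T+\tau}{\delta}+2\right).
\]
\end{theorem}

\textbf{From Indices to Regret.} In most rounds, every node on the chosen path has $U_v(t)\ge f^*$. Multiplied by $S_v(t)$, this inequality reads
\begin{equation}\label{eq:key}
\sum_{s\in\obs_v(t)}(f^*-y_s)\le w_v\,S_v(t)+\sqrt{2S_v(t)\ln t}.
\end{equation}
The left side is the realized regret of all answered queries in the subtree of $v$. At the last visit to $v$, only the pending queries are missing from it. Once these are added, the noise averages out in expectation, so no deviation bound is needed at $v$.

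\textbf{Consequences of Theorem~\ref{thm:explicit}.}

1. \textit{Local smoothness suffices.} Suppose that $O(\rho^{-hd'})$ nodes at depth $h$ have $\Delta_v\le2w_v$, where $d'>0$. This holds for every $d'$ above the partition-based dimension of \citet{grill}. Then $|\I_\delta|=O(\delta^{-d'})$, and \eqref{eq:rate} follows with \eqref{eq:local} in place of Assumptions~\ref{ass:lip} and~\ref{ass:part}. For $\tau=0$ the algorithm is HOO, up to indexing conventions, so this answers the question of \citet{shang}.

2. \textit{Delays may depend on the query.} Assumption~\ref{ass:delay} allows some points to be slower to evaluate than others, and it allows congestion caused by earlier queries. It excludes delays that bias the feedback of their own round.

\subsection{Delayed, Noisy, and Multi-fidelity Feedback}\label{sec:dnf}
\citet{wang} also replace the square root in \eqref{eq:index} by one of the bonuses $\beta$ in Table~\ref{tab:ucb}. For \ducbs{}, the noise $y_t-\E[y_t\mid\F_t]$ is assumed to be $\sigma$-sub-Gaussian given $\F_t$, with $\sigma>0$ known. For \ducbv{}, $\hat\sigma^2$ is the empirical variance of the $S$ available feedbacks (normalized by $S$), and $b\ge1$ is an upper bound on the feedback. Other bounded ranges reduce to $[0,1]$ by rescaling. Note that \ducb{} is \ducbs{} with $\sigma=1$.

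\begin{table}[ht]
\centering
\caption{Bonus of a node with $S$ available feedbacks in round $t$.}\label{tab:ucb}
\begin{tabular}{c|c|c}
\toprule
 & \ducbs{} & \ducbv{}\\
\midrule
$\beta$ & $\sqrt{2\sigma^2\ln t/S}$ & $\sqrt{2\hat\sigma^2\ln t/S}+3b\ln t/S$\\
$L$ & $\sigma^2\ln T$ & $3b\ln T$\\
\bottomrule
\end{tabular}
\end{table}

In the \emph{multi-fidelity} model, the first part of Assumption~\ref{ass:delay} is relaxed to $|\E[y_t\mid\F_t]-f(x_t)|\le w_{v_t}$, and the index contains $2w_v$ in place of $w_v$.

\begin{theorem}[Regret of \pcts{} with \ducbs{} or \ducbv{}]\label{thm:dnf}
In the setting of Theorem~\ref{thm:main}, with unbiased or multi-fidelity feedback and with $L$ as in Table~\ref{tab:ucb},
\[
\epsilon_T=O\left(\left(\frac{1+L+\tau}{T}\right)^{\frac1{d'+2}}\right).
\]
\end{theorem}

For fixed $\sigma$, $b$, and $\nu_1$, these are the rates in Theorems~3 and~4 of \citet{wang}. If a cost budget $\Lambda$ always pays for the first $H(\Lambda)$ rounds, recommending among those rounds gives the bound with $T=H(\Lambda)$, which is the rate in their Corollary~2.

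\section{Discussion and Future Work}
The index of a node in HOO or \pcts{} averages every feedback collected below that node. An optimistic index is therefore already a regret bound for the subtree, and the visit counts of the standard analysis can be bypassed.

We do not claim that the dependence on $\tau$ in \eqref{eq:rate} is optimal. It would be interesting to know whether \pcts{} can match the delay penalties of elimination methods~\citep{liukang,liuchen}. Delays that depend on the value of the feedback are also outside our analysis.

\begin{thebibliography}{99}
\bibitem[Bubeck et~al.(2011)]{bubeck}
Bubeck, S., Munos, R., Stoltz, G., and Szepesv\'ari, C. (2011).
$\mathcal{X}$-armed bandits. \emph{Journal of Machine Learning Research}, 12:1655--1695.

\bibitem[Grill et~al.(2015)]{grill}
Grill, J.-B., Valko, M., and Munos, R. (2015).
Black-box optimization of noisy functions with unknown smoothness. In \emph{Advances in Neural Information Processing Systems}, pages 667--675.

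\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Joulani et~al.(2013)]{joulani}
Joulani, P., Gy\"orgy, A., and Szepesv\'ari, C. (2013).
Online learning under delayed feedback. In \emph{International Conference on Machine Learning}, pages 1453--1461.

\bibitem[Kleinberg et~al.(2008)]{kleinberg}
Kleinberg, R., Slivkins, A., and Upfal, E. (2008).
Multi-armed bandits in metric spaces. In \emph{ACM Symposium on Theory of Computing}, pages 681--690.

\bibitem[Liu et~al.(2026a)]{liuchen}
Liu, Y., Chen, Y., and Huang, L. (2026a).
Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036.

\bibitem[Liu et~al.(2026b)]{liukang}
Liu, Z., Kang, Y., and Lee, T.~C.~M. (2026b).
Lipschitz bandits with stochastic delayed feedback. In \emph{International Conference on Learning Representations}. arXiv:2510.00309.

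\bibitem[Munos(2014)]{munos}
Munos, R. (2014).
From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning. \emph{Foundations and Trends in Machine Learning}, 7(1):1--129.

\bibitem[Sen et~al.(2019)]{sen}
Sen, R., Kandasamy, K., and Shakkottai, S. (2019).
Noisy blackbox optimization using multi-fidelity queries: A tree search approach. In \emph{International Conference on Artificial Intelligence and Statistics}, pages 2096--2105.

\bibitem[Shang et~al.(2019)]{shang}
Shang, X., Kaufmann, E., and Valko, M. (2019).
General parallel optimization without a metric. In \emph{Algorithmic Learning Theory}, pages 762--788.

\bibitem[Thune et~al.(2019)]{thune}
Thune, T.~S., Cesa-Bianchi, N., and Seldin, Y. (2019).
Nonstochastic multiarmed bandits with unrestricted delays. In \emph{Advances in Neural Information Processing Systems}. arXiv:1906.00670.

\bibitem[Wang et~al.(2021)]{wang}
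Wang, J., Basu, D., and Trummer, I. (2021).
Procrastinated tree search: Black-box optimization with delayed, noisy, and multi-fidelity feedback. arXiv:2110.07232.

\bibitem[Waudby-Smith and Ramdas(2024)]{betting}
Waudby-Smith, I. and Ramdas, A. (2024).
Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27.
\end{thebibliography}

\appendix
\section{Proof Details}
\subsection{Regret with Delayed Feedback}\label{app:main}
We use Hoeffding's lemma~\citep{hoeffding}: if $y\in[0,1]$, then $\E e^{\lambda(\E y-y)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
\textbf{Step 1: Few Rounds Are Bad.}
Call round $t$ \emph{optimistic} if $U_v(t)\ge f^*$ for all $v$ on the optimal branch. In such a round, induction up that branch in \eqref{eq:B} gives $B\ge f^*$ at the root. Since $B$ does not decrease along $P_t$ and $U\ge B$, every $v\in P_t$ has $U_v(t)\ge f^*$, and hence satisfies \eqref{eq:key}.

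Fix $t\ge2$, $n\ge1$, and a node $v$ on the optimal branch. Put $\Xi\triangleq\sum_{s\in\obs_v(t)}(f(x_s)-y_s)$. The event $\{s\in\obs_v(t)\}$ lies in $\F_s$, so Hoeffding's lemma, applied conditionally in each round, gives
\[
\E\exp\bigl(\lambda\Xi-\lambda^2S_v(t)/8\bigr)\le1.
\]
If $S_v(t)=n$ and $U_v(t)<f^*$, then $\Xi>\sqrt{2n\ln t}$ by \eqref{eq:local}. For $\lambda=4\sqrt{2\ln t/n}$ the exponential then exceeds $t^4$, so this event has probability at most $t^{-4}$. It can occur only if $n$ and the depth of $v$ are both less than $t$. Thus round $t$ fails to be optimistic with probability at most $t^{-2}$. Round $1$ is always optimistic.

Let $Z$ be the set of rounds $t\le T$ that are not optimistic or have $\tau_t>\tau/\delta$. By $\sum_{t\ge2}t^{-2}<1$ and Markov's inequality,
\begin{equation}\label{eq:bad}
\E|Z|\le1+\delta T.
\end{equation}

\textbf{Step 2: The Last Visit to a Node.}
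For any node $v$, let $A_v\triangleq\{s\le T:v\in P_s\}$. With $Q\triangleq(\ln T+\tau)/\delta+1$, we claim that every run satisfies
\begin{equation}\label{eq:node}
\sum_{s\in A_v}(f^*-y_s)\le\Bigl(w_v+\frac\delta2\Bigr)|A_v|+Q+|A_v\cap Z|.
\end{equation}
Each summand is at most $1$, so this is clear if $A_v\subseteq Z$. Otherwise, let $t$ be the last round in $A_v\setminus Z$. By \eqref{eq:key} and the AM--GM inequality, the rounds in $\obs_v(t)\subseteq A_v$ contribute at most
\[
w_v|A_v|+\sqrt{2|A_v|\ln T}\le\Bigl(w_v+\frac\delta2\Bigr)|A_v|+\frac{\ln T}{\delta}.
\]
Any other round $s\in A_v$ either lies in $Z$ or satisfies $s\le t\le s+\tau_s\le s+\tau/\delta$. At most $\tau/\delta+1$ rounds are of the second kind. This proves \eqref{eq:node}.

\textbf{Step 3: Summing along a Cut.}
Since $\{s\in A_v\}\in\F_s$, the left side of \eqref{eq:node} has expectation
\[
R_v\triangleq\E\sum_{s\in A_v}(f^*-f(x_s))\ge\Delta_v\,\E|A_v|.
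\]
If $v\notin\I_\delta$, then $w_v\le\Delta_v/2+\delta$, so $w_v\E|A_v|\le R_v/2+\delta\,\E|A_v|$. Taking expectations in \eqref{eq:node} and rearranging gives
\begin{equation}\label{eq:Rv}
R_v\le3\delta\,\E|A_v|+2Q+2\,\E|A_v\cap Z|\qquad(v\notin\I_\delta).
\end{equation}
Passing to a parent increases the width and does not increase the gap, so $\I_\delta$ is closed under taking ancestors. Let the \emph{cut} consist of the nodes outside $\I_\delta$ whose proper ancestors all lie in $\I_\delta$. It is deterministic and, as the tree is binary, has $|\I_\delta|+1$ nodes. A path $P_t$ either meets the cut exactly once or ends in $\I_\delta$. The latter happens at most $|\I_\delta|$ times, because each node is expanded at most once. Summing \eqref{eq:Rv} over the cut and using \eqref{eq:bad},
\[
\E[\reg_T]\le|\I_\delta|+3\delta T+2(|\I_\delta|+1)Q+2(1+\delta T)\le5\delta T+2(|\I_\delta|+1)(Q+1).\qedhere
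\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Assumption~\ref{ass:lip}, take $x,x'\in X_v$ and let $f(x)$ tend to its supremum over $X_v$. As $\ell(x,x')\le w_v$, we get
\[
f^*-f(x')\le\Delta_v+\max\{\Delta_v,w_v\}\qquad\text{for all }x'\in X_v.
\]
Along a branch whose cells contain $x^*$ we have $\Delta_v=0$, which gives \eqref{eq:local}. If $v$ has depth $h$ and $\Delta_v\le2w_v$, then its cell, and with it its ball of radius $\nu_2\rho^h$, lies in $\X_{4\nu_1\rho^h}$. These balls are disjoint, so by Definition~\ref{def:dim} there are $O(\rho^{-hd'})$ such nodes. Summing this geometric sequence over the depths with $\nu_1\rho^h>\delta$ gives $|\I_\delta|+1=O(\delta^{-d'})$ for $\delta\le1$.

Choose $\delta=((\ln T+\tau)/T)^{1/(d'+2)}$, which is the rate in \eqref{eq:rate}. If $\delta>1$, then $\epsilon_T\le1<\delta$. Otherwise, Theorem~\ref{thm:explicit} gives
\[
\E[\reg_T]=O\bigl(\delta T+\delta^{-d'-1}(\ln T+\tau)\bigr)=O(\delta T).\qedhere
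\]
\end{proof}

\subsection{Regret with Delayed, Noisy, and Multi-fidelity Feedback}\label{app:dnf}
The bonuses of Table~\ref{tab:ucb} are in general too small to give the tail $t^{-4}$ of Step~1. We prove a weaker tail and compensate by taking a union bound over only $O(\ln T)$ nodes. The lemma uses two standard devices: a geometric grid for $\lambda$, and the product supermartingale from betting~\citep{betting}.

\begin{lemma}\label{lem:tail}
Fix $t\ge2$, a node $v$, and a number $m\le1$ such that $\E[y_s\mid\F_s]\ge m$ whenever $v\in P_s$. For either bonus,
\[
\mathbb{P}\bigl[S_v(t)\ge1,\ \hat\mu_v(t)+\beta<m\bigr]\le(2+\log_2t)\,t^{-9/16}.
\]
\end{lemma}

\begin{proof}
Write $S=S_v(t)$ and $g=m-\hat\mu_v(t)$. Sums and products run over $s\in\obs_v(t)$. For each bonus we give a deterministic $c>0$ and variables $W(\lambda)\ge0$ of mean at most $1$, for $0<\lambda\le c$. We show that if $g>\beta$, then there is $\lambda^*\in[c/t,c]$ with
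\[
\ln W(\lambda)\ge\tfrac9{16}\ln t\qquad\text{for all }\lambda\in[\lambda^*/2,\lambda^*].
\]
This interval contains one of the points $c2^{-j}$, $0\le j\le\lceil\log_2t\rceil$. Markov's inequality at these points then proves the lemma.

\textit{Case 1: \ducbs{}.} Take $W(\lambda)=\exp\sum(\lambda(m-y_s)-\lambda^2\sigma^2/2)$, $c=\sqrt{2\ln t}/\sigma$, and $\lambda^*=\beta/\sigma^2=c/\sqrt S$. On the interval,
\[
\ln W(\lambda)\ge S(\lambda\beta-\lambda^2\sigma^2/2)\ge\tfrac38S\beta^2/\sigma^2=\tfrac34\ln t.
\]

\textit{Case 2: \ducbv{}.} We may assume $m>0$, since otherwise the event is empty. Then $|m-y_s|\le1$ and $g\le1$. Take $W(\lambda)=\prod(1+\lambda(m-y_s))$, $c=1/2$, $V=\hat\sigma^2+2g$, and $\lambda^*=g/V$. If $g>\beta$, then
\[
Sg^2\ge Sg\beta\ge(2\hat\sigma^2+3g)\ln t\ge\tfrac32V\ln t.
\]
In particular, $1/2\ge\lambda^*\ge g^2/V\ge1/t$. For $u\ge-\lambda$ we have $\ln(1+u)\ge u-u^2/(2(1-\lambda))$. For $\lambda\le\lambda^*$ we also have
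\[
\sum(m-y_s)^2=S(\hat\sigma^2+g^2)\le S(V-g)\le S(1-\lambda)V.
\]
Hence, on the interval, $\ln W(\lambda)\ge S(\lambda g-\lambda^2V/2)\ge\frac38Sg^2/V\ge\frac9{16}\ln t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
Let $\delta=((1+L+\tau)/T)^{1/(d'+2)}$. Then $\delta\ge T^{-1/2}$, and we may assume $\delta\le1$. Let $\kappa=1$ for unbiased feedback and $\kappa=2$ for multi-fidelity feedback, so that $U_v=\hat\mu_v+\beta+\kappa w_v$.

\textbf{Step 1.} Follow the optimal branch down to the first depth $H$ with $\nu_1\rho^H\le\delta$. Note that $H=O(\ln T)$. Continue from there by fair coin flips, independent of the run. On every cell of this random branch, $f\ge f^*-w_v-\delta$. Given the coins, Lemma~\ref{lem:tail} therefore applies to each of its nodes with $m=f^*-\kappa w_v-\delta$.

Now call a round optimistic if $U_v(t)\ge f^*-\delta$ along the random branch. As before, the same inequality then holds along $P_t$. Let $J=\lceil2\log_2T\rceil$. At most $T$ nodes at depth $H+J$ are visited in $T$ rounds, so the random branch contains one of them with probability at most $T2^{-J}\le1/T$. If it does not, only its first $H+J$ nodes can have a finite index. Defining $Z$ as before, we get
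\[
\E|Z|\le\delta T+1+(H+J)\sum_{t=2}^T(2+\log_2t)\,t^{-9/16}=\delta T+O(\sqrt T)=O(\delta T).
\]

\textbf{Step 2.} Both bonuses satisfy $S\beta\le\sqrt{2LS}+L\le\delta S/2+2L/\delta$. Thus the proof of \eqref{eq:node} applies with $2w_v+\delta$ in place of $w_v$ and with $Q=(2L+\tau)/\delta+1$. The bias in each round of $A_v$ is at most $w_v$, so taking expectations gives
\[
R_v\le\bigl(3w_v+\tfrac32\delta\bigr)\E|A_v|+Q+\E|A_v\cap Z|.
\]

\textbf{Step 3.} Replace $\I_\delta$ by $\I'=\{v:w_v>\delta,\ \Delta_v\le6w_v\}$, which is also closed under taking ancestors. Outside $\I'$ we have $3w_v\le\Delta_v/2+3\delta$, and hence $R_v\le9\delta\,\E|A_v|+2Q+2\,\E|A_v\cap Z|$. Fix an integer $k$ with $3\rho^k\le1$. If $v\in\I'$ has depth at least $k$, its ancestor $k$ levels up lies in $\I_\delta$. Therefore $|\I'|\le2^k(|\I_\delta|+1)=O(\delta^{-d'})$. Summing over the cut of $\I'$,
\[
\E[\reg_T]\le|\I'|+9\delta T+2(|\I'|+1)Q+2\,\E|Z|=O(\delta T).\qedhere
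\]
\end{proof}

\begin{remark}[Unbounded noise]\label{rem:unbounded}
Suppose $f$ takes values in $[0,1]$ and $y_s=f(x_s)+\xi_s$, where $\xi_s$ is centered and sub-Gaussian given $\F_s$, with parameter $1/2$ for \ducb{} or $\sigma$ for \ducbs{}. Step~1 is unchanged. In Step~2, each summand that we bounded by $1$ is now at most $1+|\xi_s|$. Over the whole cut, the set $D$ of these rounds has $\E|D|=O(\delta T)$. For any fixed $p>1$, H\"older's inequality gives
\[
\E\sum_{s\in D}|\xi_s|\le(\E|D|)^{1-1/p}\Bigl(\sum_{s=1}^T\E|\xi_s|^p\Bigr)^{1/p}=O(\delta^{1-1/p}\,T).
\]
Running the proof with some $d''\in(d,d')$, and taking $p$ so large that $\frac{1-1/p}{d''+2}\ge\frac1{d'+2}$, recovers the stated rates for these two indices. The constants then also depend on $\sigma$.
\end{remark}

\end{document}
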